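# A short proof of linear convergence for the multi-marginal Sinkhorn algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Carlier proved that the Sinkhorn algorithm converges linearly for a bounded cost on a product of $N$ probability spaces. We give a shorter proof, built on two identities: i) the midpoint defect of the dual functional is a squared Hellinger distance, and ii) a freshly updated potential can be read off the current plan by integrating a bounded kernel. The proof needs no a priori bound on the iterates, no local strong convexity or smoothness estimate, and no compactness. It also gives the existence of the minimizer, convergence in $L^\infty$, and a rate constant which, for fixed $\|c\|_\infty$, is polynomial rather than exponential in $N$.

**Keywords:** Sinkhorn algorithm, multi-marginal entropic optimal transport, linear convergence, Hellinger distance.

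**MS Classification:** 45G15, 49M05.

## 1 Introduction

The Sinkhorn algorithm [16] fits the marginals of a measure one after the other, and it is the standard solver for entropic optimal transport, see Peyré and Cuturi [15]. With two marginals and a bounded cost, it contracts the Hilbert projective metric (Franklin and Lorenz [11], Chen, Georgiou and Pavon [5]). With $N$ marginals and a bounded cost $c$, Carlier and Laborde [4] showed that the underlying Schrödinger system is well posed, and Di Marino and Gerolin [8] showed that the algorithm converges. Carlier [3, Theorem 3.3] then obtained linear convergence of the dual values, with the factor
$$1-\frac{e^{-(16N-8)\|c\|_\infty}}{N},\tag{1.1}$$
together with convergence of the potentials to the unique normalized minimizer in every $L^p$, $p<\infty$.

Carlier first bounds the iterates in $L^\infty$. On the resulting set he estimates the strong convexity of the dual functional and the Lipschitz constant of its gradient in $L^2$, so that the analysis of Beck and Tetruashvili [2] applies. The limit comes from a separate argument with weak limits and compact integral operators. Eckstein and Lakhal [10] extended the strong convexity method to general linear constraints, and Kostic, Salzo and Pontil [12] obtained linear rates for greedy variants on finite spaces. These works also rely on uniform bounds for the potentials.

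In this note we prove Carlier's theorem without these steps. We measure plans in total variation and potentials by their oscillation. Let $G$ be the dual gap before a sweep of the algorithm and let $\delta$ be its decrease during the sweep. By convexity, the new gap is at most a sum of terms of the form
$$(\text{error in a potential})\times(\text{displacement of the plan}).$$
Two short lemmas bound the first factor by a multiple of $\sqrt G$ and the second by a multiple of $\sqrt\delta$. This forces $\delta$ to be at least a fixed fraction of $G$. The bound on the first factor also shows that the iterates form a Cauchy sequence in $L^\infty$.

Several of the ideas come from earlier work. Altschuler, Weed and Rigollet [1] bounded the progress of a step from below by a squared $L^1$ error. Dvurechensky, Gasnikov and Kroshnin [9] paired this with convexity and a *constant* bound on the oscillation of the potentials, which gives a sublinear rate; see Lin, Ho, Cuturi and Jordan [13] for a greedy multi-marginal version. For two marginals, Chizat, Delalande and Vaškevičius [6] made that rate linear by replacing the constant with a variance, which they control by the gap through strong concavity. The use of a parallelogram identity to produce a minimizer is borrowed from the projection theorem in Hilbert spaces and its entropic version by Csiszár [7].

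What we add is the observation that the oscillation itself is at most a multiple of $\sqrt G$, for any $N$ and for an elementary reason, Lemma 3.2. That lemma resembles the stability of potentials with respect to the *marginals* in total variation, proved for $N=2$ by Luise, Salzo, Pontil and Ciliberto [14]. It is much easier, because it compares whole plans. No result from the works above is used in the proof.

## 2 The multi-marginal Sinkhorn iteration

The setting is that of [3]. Let $N\ge2$, let $(X_i,\mathcal F_i,m_i)$, $1\le i\le N$, be arbitrary probability spaces, and let $(X,\mathcal F,m)$ be their product. The subscript $-i$ means that the $i$-th factor is omitted. Fix $c\in L^\infty(m)$, represented by a measurable function with $|c|\le\|c\|_\infty$ everywhere. For $\varphi\in V:=\prod_{i=1}^N L^\infty(m_i)$, put
$$\oplus\varphi(x):=\sum_{i=1}^N\varphi_i(x_i),\qquad q_\varphi:=e^{\oplus\varphi-c},\qquad F(\varphi):=\int_X(q_\varphi-\oplus\varphi)\,\mathrm dm .$$
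We call $q_\varphi m$ the plan of $\varphi$. The inequality $e^s\ge1+s$ gives $F\ge1-\|c\|_\infty$. It also gives $q_\psi\ge q_\varphi(1+\oplus\psi-\oplus\varphi)$, hence the convexity inequality
$$F(\varphi)-F(\psi)\le\int_X(\oplus\varphi-\oplus\psi)(q_\varphi-1)\,\mathrm dm,\qquad\varphi,\psi\in V.\tag{2.1}$$

Let $E$ be the closed subspace of $V$ on which the first $N-1$ components have mean zero. Every sum $\oplus\varphi$ comes from exactly one element of $E$, so $F$ has the same infimum on $E$ and on $V$. The *gap* is
$$G:=F-\inf_E F,$$
and it is nonnegative on all of $V$.

Define
$$T_i(\varphi_{-i})(y):=-\log\int_{X_{-i}}e^{\sum_{j\ne i}\varphi_j(x_j)-c(y,x_{-i})}\,\mathrm dm_{-i}(x_{-i}),\qquad y\in X_i,\tag{2.2}$$
and say that $\varphi$ is *$i$-fitted* if $\varphi_i=T_i(\varphi_{-i})$. This means exactly that the $i$-th marginal of $q_\varphi m$ is $m_i$. In particular, $q_\varphi$ is then a probability density.

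A *sweep* maps $\varphi\in E$ to the element $\varphi^+\in E$ given, for $i=1,\dots,N$ in turn, by
$$\varphi_i^+:=T_i(\varphi_1^+,\dots,\varphi_{i-1}^+,\varphi_{i+1},\dots,\varphi_N)+\lambda_i.\tag{2.3}$$
Here $\lambda_N=0$, and for $i<N$ the constant $\lambda_i$ gives $\varphi_i^+$ mean zero. The Sinkhorn iterates starting from $\varphi^0\in E$ are $\varphi^{t+1}:=(\varphi^t)^+$.

The *stages* of the sweep are $\varphi^{[0]}:=\varphi$ and
$$\varphi^{[i]}:=(\varphi_1^+,\dots,\varphi_{i-1}^+,\ \varphi_i^+-\lambda_i,\ \varphi_{i+1},\dots,\varphi_N)\in V,\qquad 1\le i\le N.$$
For $i\ge1$, the stage $\varphi^{[i]}$ is $i$-fitted, and $\oplus\varphi^{[i]}-\oplus\varphi^{[i-1]}$ depends on $x_i$ only. So the right-hand side of (2.1) vanishes for the pair $(\varphi^{[i]},\psi)$ whenever $\psi$ lies on the segment between these two stages. Therefore
$$\varphi^{[i]}\text{ minimizes }F\text{ on the segment from }\varphi^{[i-1]}\text{ to }\varphi^{[i]}.\tag{2.4}$$
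In particular,
$$F(\varphi)\ge F(\varphi^{[1]})\ge\dots\ge F(\varphi^{[N]})=F(\varphi^+).\tag{2.5}$$

## 3 Linear convergence

Write $\operatorname{osc}f:=\operatorname{ess\,sup}f-\operatorname{ess\,inf}f$, and let
$$d(\varphi,\psi):=\frac12\int_X|q_\varphi-q_\psi|\,\mathrm dm$$
be the total variation distance between the plans. If $q_\varphi$ and $q_\psi$ are probability densities and $f\in L^\infty(m)$, then subtracting from $f$ the midpoint of its essential bounds shows that
$$\Big|\int_X f\,(q_\varphi-q_\psi)\,\mathrm dm\Big|\le\operatorname{osc}(f)\,d(\varphi,\psi).\tag{3.1}$$

The first lemma says that the values of $F$ control the plans.

**Lemma 3.1.** *For all $\varphi,\psi\in V$,*
$$F(\varphi)+F(\psi)-2F\Big(\frac{\varphi+\psi}2\Big)=\int_X\big(\sqrt{q_\varphi}-\sqrt{q_\psi}\big)^2\,\mathrm dm.\tag{3.2}$$
*If $q_\varphi$ and $q_\psi$ are probability densities, this quantity is at least $d(\varphi,\psi)^2$.*

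*Proof.* The linear terms cancel and $q_{(\varphi+\psi)/2}=\sqrt{q_\varphi q_\psi}$, which gives (3.2). For the last claim, apply the Cauchy–Schwarz inequality to $|q_\varphi-q_\psi|=|\sqrt{q_\varphi}-\sqrt{q_\psi}|\,(\sqrt{q_\varphi}+\sqrt{q_\psi})$. The second factor has $L^2$ norm at most $2$. □

The second lemma says that the plans control the fitted potentials.

**Lemma 3.2.** *If $\varphi,\psi\in V$ are both $i$-fitted, then*
$$\operatorname{osc}(\varphi_i-\psi_i)\le L\,d(\varphi,\psi),\qquad\text{where } L:=2\big(e^{4\|c\|_\infty}-1\big).$$

*Proof.* Let $\kappa:=e^{2\|c\|_\infty}$. For $y\in X_i$, the function $k_y(x):=e^{c(x)-c(y,x_{-i})}$ takes its values in $[\kappa^{-1},\kappa]$. Since $\varphi$ is $i$-fitted, Fubini's theorem gives, for $m_i$-a.e. $y$,
$$\int_Xk_y\,q_\varphi\,\mathrm dm=\int_X e^{\oplus\varphi(x)-c(y,x_{-i})}\,\mathrm dm(x)=e^{-\varphi_i(y)}\int_{X_i}e^{\varphi_i}\,\mathrm dm_i ,$$
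and the same holds for $\psi$. Thus, up to an additive constant independent of $y$, the difference $\varphi_i(y)-\psi_i(y)$ equals
$$\log\int_Xk_y\,q_\psi\,\mathrm dm-\log\int_Xk_y\,q_\varphi\,\mathrm dm .$$
Both integrals lie in $[\kappa^{-1},\kappa]$, where the logarithm is $\kappa$-Lipschitz. By (3.1), the last expression is therefore at most $\kappa(\kappa-\kappa^{-1})\,d(\varphi,\psi)=\frac L2\,d(\varphi,\psi)$ in absolute value. □

**Theorem 3.3.** *Let $N\ge2$ and $c\in L^\infty(m)$, and set $\Lambda:=1+(N-1)^{3/2}L$. Then $F$ has a unique minimizer $\overline\varphi$ on $E$. For every $\varphi^0\in E$ and every $t\ge0$, the Sinkhorn iterates satisfy*
$$F(\varphi^t)-F(\overline\varphi)\le\big(1-\Lambda^{-2}\big)^t\big(F(\varphi^0)-F(\overline\varphi)\big)\tag{3.3}$$
*and*
$$\max_{1\le i\le N}\|\varphi_i^{t+1}-\overline\varphi_i\|_\infty\le(N-1)L\sqrt{F(\varphi^t)-F(\overline\varphi)}.\tag{3.4}$$
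*In particular, $\varphi^t\to\overline\varphi$ linearly in $\prod_iL^p(m_i)$ for every $p\in[1,\infty]$. Moreover $\Lambda^2\le Ne^{(16N-8)\|c\|_\infty}$, so (3.3) also holds with the factor (1.1).*

*Proof.* Fix $\varphi\in E$ and let $\delta:=G(\varphi)-G(\varphi^+)$. By (2.5), $0\le\delta\le G(\varphi)$.

*Displacement of the plans.* For $2\le j\le N$, Lemma 3.1 and (2.4) give
$$d(\varphi^{[j-1]},\varphi^{[j]})^2\le F(\varphi^{[j-1]})-F(\varphi^{[j]}).$$
The right-hand sides add up to at most $\delta$. The triangle and Cauchy–Schwarz inequalities then yield
$$d(\varphi^{[i]},\varphi^+)\le\sqrt{(N-1)\,\delta},\qquad 1\le i\le N.\tag{3.5}$$

*Error in the potentials.* Let $\psi\in E$ and $1\le i\le N$. The stages $\varphi^{[i]}$ and $\psi^{[i]}$ are $i$-fitted, and their $i$-th components are $\varphi_i^+$ and $\psi_i^+$ up to constants. Apply Lemma 3.2, then Lemma 3.1 with the midpoint value bounded below by $\inf F$, and finally (2.5). This gives
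$$\operatorname{osc}(\varphi_i^+-\psi_i^+)\le L\sqrt{G(\varphi^{[i]})+G(\psi^{[i]})}\le L\sqrt{G(\varphi)+G(\psi)}.\tag{3.6}$$

*The rate.* A function of $x_i$ has the same integral against $m$ and against $q_{\varphi^{[i]}}m$. Hence (2.1), for the pair $(\varphi^+,\psi^+)$, reads
$$G(\varphi^+)-G(\psi^+)\le\sum_{i=1}^{N}\int_X(\varphi_i^+-\psi_i^+)\,(q_{\varphi^+}-q_{\varphi^{[i]}})\,\mathrm dm .$$
The term $i=N$ vanishes. Bounding the others by (3.1), (3.5) and (3.6), we get
$$G(\varphi^+)-G(\psi^+)\le(N-1)^{3/2}L\sqrt{\big(G(\varphi)+G(\psi)\big)\,\delta}.$$
Let $\psi$ run along a minimizing sequence in $E$. Then $0\le G(\psi^+)\le G(\psi)\to0$, so $G(\varphi^+)\le(\Lambda-1)\sqrt{G(\varphi)\delta}$. Adding $\delta\le\sqrt{G(\varphi)\delta}$ gives
$$G(\varphi)\le\Lambda\sqrt{G(\varphi)\,\delta}.$$
Thus $\delta\ge\Lambda^{-2}G(\varphi)$, and by induction $G(\varphi^t)\le(1-\Lambda^{-2})^t\,G(\varphi^0)$.

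*The limit.* A function of mean zero is bounded in absolute value by its oscillation. So (3.6) gives, for all $s,t\ge0$,
$$\|\varphi_i^{t+1}-\varphi_i^{s+1}\|_\infty\le L\sqrt{G(\varphi^t)+G(\varphi^s)},\qquad i<N.$$
By (2.2) and (2.3), the corresponding norm for $i=N$ is at most the sum of these $N-1$ norms. Hence $(\varphi^t)$ is a Cauchy sequence in the Banach space $E$. Its limit $\overline\varphi$ satisfies $G(\overline\varphi)=0$, because $F$ is continuous for the $L^\infty$ norm. This proves (3.3), and letting $s\to\infty$ proves (3.4). By (3.2), any two minimizers in $E$ have the same plan, so they coincide.

Finally, Bernoulli's inequality gives
$$\Lambda\le\sqrt N\,\Big(1+2(N-1)\big(e^{4\|c\|_\infty}-1\big)\Big)\le\sqrt N\,e^{8(N-1)\|c\|_\infty},$$
which implies the last assertion. □

**Remark 3.4.** Theorem 3.3 contains both Theorem 3.3 and Remark 3.4 of [3]. The a priori bounds in [3, Lemma 3.1] are available from $t=1$ on. Since no such bound is used here, the first sweep is treated like all the others, however large $\varphi^0\in E$ is. For fixed $\|c\|_\infty>0$, the constant $\Lambda^2$ grows like $N^3$, whereas its counterpart in (1.1) grows exponentially. We have not tried to optimize it.
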